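\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}

\title{Inertia in public goods games under weak selection:\\ an exact criterion on regular graphs and universality with two degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who overrate their own fitness are slow to imitate others. For the linear public goods game on transitive graphs under weak selection, Wang and Szolnoki computed the critical synergy factor $r^\star$ as a function of this inertia $\tau$ and concluded that inertia hinders cooperation. We examine other networks, keeping one common inertia for all players. Their formula extends to every connected, non-complete regular graph once the three-step return probability is suitably averaged, and an explicit inequality decides whether $r^\star$ rises or falls. It rises on $k$-regular graphs with more than $1+k(k+1)/2$ nodes, but falls on some dense transitive graphs. If two degrees $2\le k<K$ are allowed, the shape of the curve becomes arbitrary. Consider the band between the thresholds of large triangle-free regular graphs of degrees $k$ and $K$. Every continuous function of $\tau\in[-\infty,+\infty]$ in this band is a uniform limit of threshold curves of triangle-free networks with only these two degrees. For large triangle-free networks with degrees between $k$ and $K$, the band cannot be enlarged when $|\tau|$ is small, nor at any $\tau$ when sufficiently few edges join nodes of unequal degree.
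\end{abstract}

\subsection*{Highlights}
\begin{itemize}\itemsep0pt
\item The direction of the inertia effect under weak selection is determined on regular graphs
\item With two degrees, any continuous curve between the two regular thresholds can be approximated
\item For large triangle-free networks and small $|\tau|$, there are no other limit curves
\item Inertia acts by moving the place where two ancestral lineages first meet
\end{itemize}

\section{Introduction}\label{intro}
Whether cooperation spreads in a structured population depends both on the network and on the rule by which players copy each other. Under weak selection this dependence can be computed from coalescing random walks. This was done first on regular and transitive graphs~\cite{chen,allen14} and later on general structures~\cite{allen17,mcavoy}. For the public goods game, the outcome is a critical synergy factor $r^\star$ above which cooperation is favored. Su et al.~\cite{su} obtained it on transitive graphs. Wang and Su~\cite{wangsu} expressed it through coalescence times on arbitrary networks, for the pairwise comparison, death-birth and birth-death rules.

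A natural feature of an updating rule is inertia, the tendency of a player to keep the present strategy. Wang and Szolnoki~\cite{source} modeled it by multiplying the fitness of the updating player by $\mathrm e^\tau$. On a transitive graph with $N$ nodes, degree $k$ and group size $G=k+1$, they found
\begin{equation}\label{eqWS}
r^\star=\frac{(N-2)kG^2+2(N-1)G^2\mathrm e^\tau}{Nk^3p^{(3)}+Nk(G+2)-2kG^2+2G(N-G)\mathrm e^\tau},
\end{equation}
where $p^{(3)}$ is the three-step return probability of a simple random walk. They concluded that $r^\star$ always increases with $\tau$. Self-weights are known to be detrimental in two-player games on regular graphs as well~\cite{ws23,wzml}.

On heterogeneous networks the picture is less clear. In the donation game, cooperation can benefit when update rates~\cite{meng}, self-interaction strengths~\cite{zeng} or weights of personal information~\cite{xwang} are assigned to players according to their position. The last two works also report examples in which the threshold first rises and then falls as the weight given to the hubs grows. To our knowledge, it has remained unknown which curves $\tau\mapsto r^\star(\tau)$ a fixed network can produce when all players share the same inertia.

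We address this question in the model of Ref.~\cite{source}. Theorem~\ref{thmreg} extends Eq.~(\ref{eqWS}) to all connected, non-complete regular graphs and gives the exact condition for inertia to hinder cooperation. The condition holds on all large graphs of a fixed degree, but it fails on some transitive graphs. Our main result, Theorem~\ref{thmmain}, shows that regularity is essential even for large sparse networks. With any two degrees $2\le k<K$, the threshold can follow, to any accuracy, any continuous curve between the thresholds of large triangle-free regular graphs of these degrees. Theorem~\ref{thmconv} is a partial converse for large triangle-free networks. They produce no other limit curves if $|\tau|$ is small, or if few edges join nodes of unequal degree.

Several of our tools have precedents. Proposition~\ref{propexact} is an instance of the perturbation method of Refs.~\cite{chen,allen17,mcavoy}, rearranged for our purpose. Averaging a local quantity with weights given by remeeting times is due to Allen et al.~\cite{allen17,iso}. Sparsely joined communities were studied in Ref.~\cite{fotouhi}, and separation of time scales is standard in coalescent theory~\cite{mohle}. The amplification of a small bias along a hierarchy is known from instability results for random walks~\cite{benjamini,ding}. Finally, producing a prescribed probability from a biased coin through Bernstein polynomials is the idea behind Bernoulli factories~\cite{keane,nacu}. The new step is to make the genealogy of a fixed unweighted network carry out such a computation, with inertia as the bias of the coin.

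\section{Model}\label{secmodel}
A \emph{network} $\Gamma$ is a finite, connected, simple, unweighted graph with $N\ge3$ nodes. We write $i\sim j$ for neighbors, $A$ for the adjacency matrix and $k_i$ for the degree of $i$. Node $i$ and its neighbors form the group $\Omega_i$, of size $G_i=k_i+1$.

Each player cooperates ($s_i=1$) or defects ($s_i=0$). A cooperator pays one unit into each of its groups. The pool of a group is multiplied by $r$ and shared equally, and payoffs are averaged over groups as in Refs.~\cite{source,wangsu}:
\begin{equation}\label{eqpayoff}
\pi_i=\frac1{G_i}\sum_{g\in\Omega_i}\Big(\frac r{G_g}\sum_{j\in\Omega_g}s_j-s_i\Big).
\end{equation}
Let $\tau\in\mathbb R$ be the inertia, $w=\mathrm e^\tau$, and $\delta$ the selection strength. In an elementary step, a uniformly chosen player $i$ copies the neighbor $j$ with probability
\begin{equation}\label{equpdate}
W(s_i\gets s_j)=\frac{\mathrm e^{\delta\pi_j}}{w\,\mathrm e^{\delta\pi_i}+\sum_{l\sim i}\mathrm e^{\delta\pi_l}},
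\end{equation}
and keeps its strategy with the remaining probability.

Let $\rho_C(\delta)$ be the fixation probability of a single cooperator placed uniformly at random. We will see that $\rho_C(0)=1/N$ and that $\rho_C'(0)$ is affine in $r$ and negative at $r=0$. The critical synergy factor $r^\star(\tau)$ is the positive value of $r$ at which $\rho_C'(0)$ changes sign, or $\infty$ if there is none. Thus the weak selection limit is always taken on a fixed network.

We put $\Rbar=[-\infty,+\infty]$. A continuous function on $\Rbar$ means a continuous real function of $\tau$ with finite limits at both ends.

\section{Theoretical analysis}\label{sectheo}
We first express $r^\star$ through the place where two random walkers meet, and then discuss the consequences.

\subsection{Payoffs and random walks}
Define the Laplacian $\Lambda=\operatorname{diag}(k_i)-A$, and put
\begin{equation}
M_{ij}=\frac{(A+I)_{ij}}{G_i},\qquad P_{ij}=\frac{(A+wI)_{ij}}{k_i+w},\qquad D=\sum_i(k_i+w),\qquad m_i=\frac{k_i+w}{D}.
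\end{equation}
Equation~(\ref{eqpayoff}) reads $\pi=(rM^2-I)s$. The quantities $G_i(M^n)_{ij}$ and $m_iP_{ij}$ are symmetric in $i,j$, and $\operatorname{diag}(m_i)(I-P)=\Lambda/D$. The mass $m_i$ is proportional to $\mu_{k_i}$, where
\begin{equation}
\mu_d=\frac{d+w}{1+w}\in[1,d]
\end{equation}
is continuous on $\Rbar$. If all degrees are at most $K$, then $1/K\le Nm_i\le K$ and $m_i/m_j\le K$.

Consider two independent continuous-time walkers, each jumping from a node $i$ to every neighbor at rate $1/m_i$. Their expected meeting time $\eta_{ij}=\eta_{ji}$, starting from $i$ and $j$, is the unique solution of
\begin{equation}\label{eqeta}
\eta_{ii}=0,\qquad \frac1{m_i}\sum_{l\sim i}(\eta_{ij}-\eta_{lj})+\frac1{m_j}\sum_{l\sim j}(\eta_{ij}-\eta_{il})=1\quad(i\ne j).
\end{equation}
Put
\begin{equation}\label{eqomega}
\omega_i=m_i^2+2m_i\sum_{l\sim i}\eta_{il}.
\end{equation}
Let $\cE(x,y)=x^{\mathsf T}\Lambda y$. For functions $F,F'$ of two nodes, define the symmetric form
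\[
\cD(F,F')=\sum_jm_j\big[\cE(F_{\cdot j},F'_{\cdot j})+\cE(F_{j\cdot},F'_{j\cdot})\big].
\]
Equations~(\ref{eqeta}) and~(\ref{eqomega}) give, for every $F$,
\begin{equation}\label{eqgreen}
\cD(\eta,F)=\sum_{i,j}m_im_jF_{ij}-\sum_i\omega_iF_{ii}.
\end{equation}
Take for $F_{ij}$ the probability that walkers from $i$ and $j$ first meet at a given node. This $F$ is harmonic off the diagonal and $\eta$ vanishes on the diagonal, so $\cD(F,\eta)=0$. Hence \emph{$\omega$ is the distribution of the first meeting place of two walkers started independently from $m$}. We write $m(S)$ and $\omega(S)$ for sums over a set $S$ of nodes.

\begin{lemma}\label{lemenergy}
We have $\sum_{i,j}m_im_j\eta_{ij}\le\frac12\diam\Gamma$. If all degrees are at most $K$, then for all sets of nodes $S$ and $H\neq\emptyset$,
\begin{align}
&\sum_{j\in S}m_j\max_{i,l\in H}|\eta_{ij}-\eta_{lj}|\le\tfrac12\sqrt{m(S)\,\diam H\,\diam\Gamma},\label{eqosc}\\
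&\omega(S)\le2\sqrt{K\,m(S)\,\diam\Gamma},\label{eqsmall}
\end{align}
where $\diam H$ is the largest distance in $\Gamma$ between two nodes of $H$.
\end{lemma}

\begin{proof}
Let $E_j=\cE(\eta_{\cdot j},\eta_{\cdot j})$ and $E=\sum_jm_jE_j$. The Cauchy--Schwarz inequality along a shortest path gives
\[
|\eta_{ij}-\eta_{lj}|\le\sqrt{\operatorname{dist}(i,l)\,E_j}.
\]
Using this with $l=j$, and Eq.~(\ref{eqgreen}) with $F=\eta$, we get $2E=\sum_{i,j}m_im_j\eta_{ij}\le\sqrt{E\diam\Gamma}$. Hence $E\le\frac14\diam\Gamma$, which proves the first claim. It also gives
\[
\sum_{j\in S}m_j\sqrt{E_j}\le\sqrt{m(S)E}\le\tfrac12\sqrt{m(S)\diam\Gamma},
\]
and Eq.~(\ref{eqosc}) follows. Finally, $\sum_{l\sim j}\eta_{lj}\le\sqrt{KE_j}$, so $\omega(S)\le m(S)+\sqrt{K\,m(S)\diam\Gamma}$. This implies Eq.~(\ref{eqsmall}).
\end{proof}

\subsection{Updating strategies}
By Eq.~(\ref{equpdate}), the expected change of $\sum_im_is_i$ in one step vanishes at $\delta=0$. Its derivative there is
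\begin{equation}\label{eqdrift}
\frac1{2N}\sum_{i,j,l}m_iP_{ij}P_{il}(s_j-s_l)(\pi_j-\pi_l)=\frac1{ND}\,s^{\mathsf T}\Lambda(I+P)\pi .
\end{equation}
The expected changes over all steps add up to $\rho_C-1/N$. The expected number of visits to each non-absorbing state is finite and continuous in $\delta$. Therefore $\rho_C(0)=1/N$ and
\begin{equation}\label{eqrho}
\rho_C'(0)=\frac1{ND}\big\langle s^{\mathsf T}\Lambda(I+P)(rM^2-I)s\big\rangle,
\end{equation}
where $\langle\cdot\rangle$ is the expected sum over all steps of the process with $\delta=0$.

Two distinct players initially disagree with probability $2/N$. The one-step recursion for the probability of disagreement, summed over time, shows that $\langle(s_i-s_j)^2\rangle/(2D)$ solves Eq.~(\ref{eqeta}). Thus
\begin{equation}\label{eqdual}
\langle|s_i-s_j|\rangle=\langle(s_i-s_j)^2\rangle=2D\eta_{ij},
\end{equation}
and $\eta$ satisfies the triangle inequality. Define
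\[
J_{ij}=1+\frac2{m_i}\sum_{l\sim i}(\eta_{lj}-\eta_{ij}).
\]
From Eqs.~(\ref{eqeta}) and~(\ref{eqomega}) and the triangle inequality,
\begin{equation}\label{eqJ}
J_{ij}=-J_{ji}\quad(i\ne j),\qquad J_{ii}=\omega_i/m_i^2,\qquad |J_{ij}|\le J_{ii}.
\end{equation}
If all rows of a matrix $T$ sum to $2$, then all rows and columns of $\Lambda T$ sum to zero. Hence $s^{\mathsf T}\Lambda Ts=-\frac12\sum_{l,j}(\Lambda T)_{lj}(s_l-s_j)^2$, and Eq.~(\ref{eqdual}) yields
\begin{equation}\label{eqT}
\langle s^{\mathsf T}\Lambda Ts\rangle=-D\sum_{i,j}T_{ij}(\Lambda\eta)_{ij}=\frac D2\Big(\sum_{i,j}m_iT_{ij}J_{ij}-2\Big).
\end{equation}

\subsection{The critical synergy factor on a general network}
We attach a cost and a benefit coefficient to each node,
\begin{equation}\label{eqlocal}
C_i=\frac{k_i+2w}{k_i+w},\qquad B_i=\frac{(k_i+2w-1)(M^2)_{ii}+G_i(M^3)_{ii}}{k_i+w}.
\end{equation}

\begin{proposition}\label{propexact}
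On every network and for every real $\tau$, we have $\rho_C'(0)=(r\cB-\cC)/(2N)$, where
\begin{align}
&\cC=\sum_i\frac{\omega_i}{m_i}C_i-2,\qquad \cB=\sum_i\frac{\omega_i}{m_i}B_i+\cX-2,\label{eqBC}\\
&\cX=\frac{2(w-1)}D\sum_{i<j}\big[(M^2)_{ij}-(M^2)_{ji}\big]J_{ij}.\nonumber
\end{align}
Moreover, $\cC>0$ and $\cB\le\cC$. Thus $r^\star=\cC/\cB\ge1$ whenever $\cB>0$.
\end{proposition}

\begin{proof}
Insert Eq.~(\ref{eqT}) into Eq.~(\ref{eqrho}), once with $T=I+P$ and once with $T=(I+P)M^2$. By Eq.~(\ref{eqJ}), the symmetric part of $m_iT_{ij}$ contributes only through its diagonal. In the first case $m_iT_{ij}$ is symmetric and $T_{ii}=C_i$. In the second case, the identity
\[
\operatorname{diag}(k_i+w)(I+P)=\operatorname{diag}(G_i)(I+M)+2(w-1)I
\]
gives $Dm_iT_{ij}=G_i(M^2+M^3)_{ij}+2(w-1)(M^2)_{ij}$. The first term is symmetric, and $T_{ii}=B_i$. This proves Eq.~(\ref{eqBC}).

The left side of Eq.~(\ref{eqdrift}), with $s$ in place of $\pi$, is positive in every non-absorbing state. With $M^2s\in[0,1]^N$ in place of $\pi$ it is no larger. Hence $\cC>0$ and $\cB\le\cC$.
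\end{proof}

As a check, on the path with three nodes the limit $w\to0$ gives $\omega=(\frac16,\frac23,\frac16)$, $\cX=\frac5{54}$, $\cB=\frac16$ and $\cC=\frac23$. This reproduces the death-birth value $r^\star=4$ for stars~\cite{wangsu}.

The proof shows that $1\le C_i\le2$ and $0\le B_i\le2$. A pair $\{i,j\}$ contributes to $\cX$ only if $k_i\ne k_j$ and $\operatorname{dist}(i,j)\le2$. By Eq.~(\ref{eqJ}), the absolute value of its contribution is at most
\begin{equation}\label{eqpair}
\frac{2|w-1|}{k_i+w}\,\frac{\omega_i}{m_i}\le2\,\frac{\omega_i}{m_i},
\end{equation}
where $i$ may be either member of the pair.

Suppose that all nodes of $\Omega_i$ have degree $k$, and let $p_i^{(3)}=(A^3)_{ii}/k^3$. Then $(M^2)_{ii}=1/G$ and $(M^3)_{ii}=(1+3k+k^3p^{(3)}_i)/G^3$, so
\begin{equation}\label{eqBreg}
B_i=\frac{k^3p_i^{(3)}+k(G+2)+2Gw}{G^2(k+w)}.
\end{equation}
Without triangles, $C_i/B_i$ then equals the function $R_k(\tau)$ defined by
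\begin{equation}\label{eqR}
\frac1{R_k(\tau)}=\frac1{k+1}+\frac{2k}{(k+1)^2(k+2\mathrm e^\tau)}.
\end{equation}
This is the limit $N\to\infty$ of Eq.~(\ref{eqWS}) with $p^{(3)}=0$. For example, $R_2$ belongs to the ring and $R_4$ to the square lattice. The function $R_k$ is continuous on $\Rbar$, strictly increasing in $k$, and satisfies $k-1<R_k\le k+1$.

Let $\partial$ be the set of nodes that have a node of a different degree within distance two. If the walkers rarely meet in $\partial$, the inverse threshold is close to an average of the values in Eq.~(\ref{eqR}).

\begin{lemma}\label{lemmix}
On a triangle-free network with degrees at most $K$ and $N\ge4K$,
\begin{equation}\label{eqmix}
\frac\cB\cC=\frac{\sum_i\omega_i\gamma_{k_i}/R_{k_i}}{\sum_i\omega_i\gamma_{k_i}}+O\Big(\omega(\partial)+\frac1N\Big),\qquad \gamma_d=\frac{(d+2w)(1+w)}{(d+w)^2}.
\end{equation}
The implied constant depends only on $K$.
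\end{lemma}

\begin{proof}
Outside $\partial$ we have $B_i=C_i/R_{k_i}$. Each pair contributing to $\cX$ lies in $\partial$, and a node belongs to at most $K^2$ such pairs. By Eq.~(\ref{eqpair}),
\[
\frac\cB N=\sum_i\frac{\omega_iC_i}{Nm_i}\frac1{R_{k_i}}+O\Big(\omega(\partial)+\frac1N\Big),\qquad
\frac\cC N=\sum_i\frac{\omega_iC_i}{Nm_i}-\frac2N\ge\frac1{2K}.
\]
Since $C_i/m_i$ is proportional to $\gamma_{k_i}$, division gives the result.
\end{proof}

\subsection{Discussion}
\subsubsection{When inertia hinders cooperation on regular graphs}

\begin{theorem}\label{thmreg}
On every non-complete $k$-regular network, $r^\star$ is finite and given by Eq.~(\ref{eqWS}) with
\[
p^{(3)}=\sum_i\omega_ip_i^{(3)},
\]
a number that does not depend on $\tau$. For every real $\tau$, the derivative $\partial r^\star/\partial\tau$ has the sign of
\begin{equation}\label{eqsign}
(N-1)\big(2+k^2p^{(3)}\big)-k(k+1).
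\end{equation}
In particular, inertia hinders cooperation whenever $N>1+k(k+1)/2$.
\end{theorem}

\begin{proof}
Here $m_i=1/N$, so $\omega$ is independent of $\tau$, and $\cX=0$. By Eqs.~(\ref{eqBC}) and~(\ref{eqBreg}), the numerator and the denominator of Eq.~(\ref{eqWS}) are $G^2(k+w)\cC$ and $G^2(k+w)\cB$.

The matrices $\Lambda$, $I+P$ and $M^2$ are positive semidefinite and commute, so $\cB\ge0$ for all $w>0$. The denominator is therefore nonnegative for all $w>0$. It is strictly increasing in $w$ because $N>G$, and hence it is positive.

The derivative of the quotient has the sign of
\[
(N-1)\big[N(k^2p^{(3)}+G+2)-2G^2\big]-(N-2)G(N-G),
\]
which equals $N$ times expression~(\ref{eqsign}).
\end{proof}

The condition on $N$ cannot be dropped, even for transitive graphs. On the complete bipartite graph with $k\ge3$ nodes on each side, expression~(\ref{eqsign}) equals $-(k-1)(k-2)$. There inertia lowers $r^\star$ from $(k+1)^2$ to $(2k-1)(k+1)/(k-1)$, for instance from $16$ to $10$ when $k=3$. The general assertion $\partial r^\star/\partial\tau>0$ in Ref.~\cite{source} thus needs the hypothesis that expression~(\ref{eqsign}) is positive.

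\subsubsection{Two degrees allow every curve in a band}
On an irregular network, inertia changes the relative masses $m_i$ and therefore the meeting distribution $\omega$. The masses change only by bounded factors, but $\omega$ can change completely. Call an edge \emph{mixed} if its ends have different degrees, and let $e_{\rm mix}$ be the number of mixed edges.

\begin{theorem}\label{thmmain}
Let $2\le k<K$ be integers, and let $f$ be a continuous function on $\Rbar$ with $R_k\le f\le R_K$. For every $\varepsilon>0$, there are arbitrarily large triangle-free networks, with all degrees in $\{k,K\}$, such that
\begin{equation}
|r^\star(\tau)-f(\tau)|<\varepsilon\qquad\text{for all }\tau\in\mathbb R.
\end{equation}
They can be chosen with at most $\varepsilon N$ nodes of degree $K$ and, if $k\ge3$, also with $e_{\rm mix}\diam\Gamma\le\varepsilon N$.
\end{theorem}

The proof is given in Section~\ref{secconstr}. The band between $R_k$ and $R_K$ has interior points, so $r^\star$ can have arbitrarily many local maxima already with degrees $2$ and $3$. Since $R_2\le3$ and $R_K>K-1$, we also obtain a statement that does not involve the band.

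\begin{corollary}
Every continuous $f:\Rbar\to[3,\infty)$ is a uniform limit of threshold curves of networks whose degrees are at most $\lceil\max f\rceil+1$.
\end{corollary}

For example, an arbitrarily small increase of inertia can lower $r^\star$ by an arbitrarily large factor. As another example, fix $r>3$ and finitely many inertia values, and label each value as favorable or unfavorable. Some network then favors cooperation at the favorable values and opposes it at the others, with degrees bounded in terms of $r$ alone.

\subsubsection{Sharpness of the band}

\begin{theorem}\label{thmconv}
For $2\le k<K$ there is $\tau_0>0$ with the following property. Along every sequence of triangle-free networks with degrees in $[k,K]$ and $N\to\infty$,
\begin{equation}\label{eqband}
R_k(\tau)-o(1)\le r^\star(\tau)\le R_K(\tau)+o(1)
\end{equation}
uniformly for $|\tau|\le\tau_0$. If also $e_{\rm mix}\diam\Gamma=o(N)$, then Eq.~(\ref{eqband}) holds uniformly for all $\tau\in\mathbb R$.
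\end{theorem}

The proof is in Appendix~\ref{appconv}. Together, Theorems~\ref{thmmain} and~\ref{thmconv} characterize the uniform limits of threshold curves along such sequences. On $[-\tau_0,\tau_0]$, they are exactly the continuous functions between $R_k$ and $R_K$. For $k\ge3$ and sequences with $e_{\rm mix}\diam\Gamma=o(N)$, the same holds on all of $\Rbar$.

\section{Construction of the networks}\label{secconstr}
Fix $2\le k<K$. By Lemma~\ref{lemmix}, we need to prescribe, as a function of $\tau$, the probability that the walkers first meet at a node of degree $K$. We do this first in a weighted model of islands and then convert that model into a network.

\subsection{Weakly linked islands}
An \emph{archipelago} is a finite rooted tree whose vertices are called islands. Each edge $ab$ has a conductance $\kappa_{ab}=\kappa_{ba}>0$, and $\kappa_{ab}=0$ for other pairs. Each island $a$ has a size $z_a>0$ and a type $d_a\in\{k,K\}$. None of these data depends on $\tau$. The mass of an island is $V_a=z_a\mu_{d_a}$, and we put $v_a=V_a/\sum_bV_b$.

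Let two independent walkers jump from $a$ to $b$ at rate $\kappa_{ab}/V_a$. Let $u_{ab}$ be the probability that walkers started from $a$ and $b$ first meet on an island of type $K$. Then $u_{aa}=\mathbf 1\{d_a=K\}$, and the other values are uniquely determined by
\begin{equation}\label{equ}
V_b\sum_{a'}\kappa_{aa'}(u_{ab}-u_{a'b})+V_a\sum_{b'}\kappa_{bb'}(u_{ab}-u_{ab'})=0\qquad(a\ne b).
\end{equation}
With $o$ denoting the root, define
\begin{equation}
q=\sum_bv_bu_{ob},\qquad \bar q=\sum_{a,b}v_av_bu_{ab}.
\end{equation}
Both are continuous functions of $\tau\in\Rbar$. They do not change when all sizes are multiplied by the same constant.

\begin{lemma}\label{lemlink}
Let $\cA_0,\dots,\cA_n$ be archipelagos with roots $o_\alpha$, total masses $V^\alpha$ and functions $q_\alpha$. Join $o_0$ to every other root by an edge of conductance $\kappa$, and keep $o_0$ as the root. As $\kappa\to0$, the following holds uniformly on $\Rbar$.
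\begin{enumerate}
\item[(i)] On $\cA_\alpha\times\cA_\alpha$, the function $u$ converges to that of $\cA_\alpha$ alone.
\item[(ii)] On $\cA_\alpha\times\cA_\beta$ with $\alpha\ne\beta$, it converges to a value $U_{\alpha\beta}$ independent of the starting islands. Here $U$ solves Eq.~(\ref{equ}) on the star with center $0$, unit conductances, masses $V^\alpha$ and diagonal values $U_{\alpha\alpha}=q_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any sequence of pairs $(\kappa,\tau)$ with $\kappa\to0$, along which $\tau$ converges in $\Rbar$ and $u$ converges. The limit $u^0$ solves Eq.~(\ref{equ}) with the new edges removed. On $\cA_\alpha\times\cA_\alpha$, uniqueness identifies it as in (i). On $\cA_\alpha\times\cA_\beta$ it is harmonic for an irreducible chain, and so equals a constant $U_{\alpha\beta}$.

For $\kappa>0$, sum Eq.~(\ref{equ}) over $a\in\cA_\alpha$ and $b\in\cA_\beta$. The terms of the old edges cancel in pairs. After division by $\kappa$, there remains
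\[
\sum_{\alpha'\sim\alpha}\ \sum_{b\in\cA_\beta}V_b(u_{o_\alpha b}-u_{o_{\alpha'}b})+\sum_{\beta'\sim\beta}\ \sum_{a\in\cA_\alpha}V_a(u_{ao_\beta}-u_{ao_{\beta'}})=0,
\]
where $\sim$ refers to the star. We have $\sum_{b\in\cA_\beta}V_bu^0_{o_{\alpha'}b}=V^\beta U_{\alpha'\beta}$, also for $\alpha'=\beta$ if we set $U_{\beta\beta}=q_\beta$. The limit of the displayed identity is therefore the system in (ii).

The limits so identified are unique and continuous in $\tau$. Compactness of $\Rbar$ and the bound $0\le u\le1$ now give uniform convergence.
\end{proof}

We use the lemma in two ways.

\emph{Joining.} Let $n=1$ and $v=V^1/(V^0+V^1)$. Then $U_{01}=(1-v)q_0+vq_1$, so the function $q$ of the joined archipelago converges to
\begin{equation}\label{eqjoin}
(1-v)q_0+vU_{01}=(1-v^2)q_0+v^2q_1.
\end{equation}

\emph{Adding ballast.} Rescale $\cA_0$ to total size $n^{-1/2}$. Let $\cA_1,\dots,\cA_n$ be single islands of size $1/n$, all of a chosen type $d$. Substitution shows that the system in (ii) is solved by
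\[
U_{\alpha\beta}=\frac{V^0q_0+V^1q_1}{V^0+V^1}=q_0+O(n^{-1/2})\qquad\text{for all }\alpha\ne\beta .
\]
Pairs of islands within the same $\cA_\alpha$ have total weight $O(n^{-1/2})$ in $q$ and $O(1/n)$ in $\bar q$. Choose $n$ large and then $\kappa$ small. Up to arbitrarily small errors, uniformly on $\Rbar$, the new archipelago has
\begin{equation}\label{eqballast}
q=\bar q=q_0,\qquad\text{total mass }\mu_d .
\end{equation}
Islands of type $d$ make up an arbitrarily large share of its total size. Ballast thus resets the dependence of the total mass on $\tau$ while almost preserving $q$.

\subsection{Prescribing the meeting probability}

\begin{lemma}\label{lembern}
For every continuous $g:\Rbar\to[0,1]$ and every $\varepsilon>0$, there is an archipelago with $|\bar q-g|<\varepsilon$ on $\Rbar$ in which islands of type $K$ make up less than a fraction $\varepsilon$ of the total size.
\end{lemma}

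\begin{proof}
Let $\cQ$ be the uniform closure of the set of functions $q$ of all archipelagos. Single islands show that $0,1\in\cQ$.

Let $q_0,q_1\in\cQ$, let $d,d'\in\{k,K\}$, and let $z,z'>0$. By Eq.~(\ref{eqballast}) and rescaling, we can approximate $q_0$ and $q_1$ using archipelagos whose total masses approximate $z\mu_d$ and $z'\mu_{d'}$. Equation~(\ref{eqjoin}) then gives
\begin{equation}\label{eqclosed}
(1-p)q_0+pq_1\in\cQ,\qquad p=\Big(\frac{z'\mu_{d'}}{z\mu_d+z'\mu_{d'}}\Big)^2 .
\end{equation}
With $d=d'$, the weight $p$ is an arbitrary constant in $(0,1)$. Hence $\cQ$ contains all constants in $[0,1]$.

Now take $d=k$, $d'=K$ and $z=z'$, so that
\[
p(\tau)=\Big(\frac{K+\mathrm e^\tau}{k+K+2\mathrm e^\tau}\Big)^2 .
\]
For $y_0,\dots,y_n\in[0,1]$, put $Q(y_0,\dots,y_n)=\sum_j\binom njy_jp^j(1-p)^{n-j}$. These functions satisfy
\[
Q(y_0,\dots,y_n)=(1-p)\,Q(y_0,\dots,y_{n-1})+p\,Q(y_1,\dots,y_n).
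\]
By Eq.~(\ref{eqclosed}) and induction on $n$, they all belong to $\cQ$.

The function $p$ is continuous and strictly decreasing on $\Rbar$. Therefore $g=\tilde g\circ p$ for some continuous $\tilde g:[0,1]\to[0,1]$. Bernstein's approximation theorem states that, with $y_j=\tilde g(j/n)$, the polynomials $Q(y_0,\dots,y_n)$ converge uniformly to $\tilde g(p)$. Thus $g\in\cQ$. Adding ballast of type $k$ once more transfers the approximation from $q$ to $\bar q$ and gives the condition on sizes.
\end{proof}

\subsection{From islands to an unweighted network}
Fix an archipelago. For large $n$ we build a network $\Gamma_n$. In this subsection, implied constants may depend on the archipelago, $k$ and $K$, and all estimates are uniform in $\tau$.

\emph{Islands.} For $d\ge3$, take a tree with $t$ internal nodes, all of degree $d$, grown level by level so that its diameter is $O(\log t)$. Take $d$ copies of it and identify corresponding leaves. The result is a $d$-regular bipartite graph with $(2d-2)t+2$ nodes.

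For an island $a$ of type $d\ge3$, we start from this graph. For each edge of the archipelago at $a$, we delete one edge between a leaf and the first copy, using different leaves. The two ends of a deleted edge are called \emph{ports}. For large $t$, the remaining graph $H_a$ is connected and has diameter $O(\log t)$.

For an island of type $2$, we do the same with $d=K$ and then replace every remaining edge by a path of length $L=\lceil\log n\rceil$. In both cases, we choose $t$ so that $H_a$ has $(1+o(1))z_an$ nodes. Its diameter is $O(\log^2n)$.

\emph{Wires.} A \emph{bead} is a complete bipartite graph with $K$ nodes on each side and one edge deleted. The ends of that edge are its terminals. A \emph{wire} is a chain of beads, connected terminal to terminal by single edges, and attached by one further edge at each end to a port.

For every edge $ab$ of the archipelago, pair the two corresponding ports of $H_a$ with those of $H_b$ and connect each pair by a wire. This restores the degrees of the ports. The effective resistance of a wire is an increasing affine function of its number of beads. With $\Theta(n^{1/3})$ beads, we can therefore give each of the two wires the effective conductance $(\frac12+o(1))\kappa_{ab}n^{-1/3}$.

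The network $\Gamma_n$ is triangle-free, has all degrees in $\{k,K\}$, and satisfies
\begin{equation}\label{eqsizes}
N=\Theta(n),\qquad \diam\Gamma_n=O(n^{1/3}),\qquad m(H_a)=v_a+o(1).
\end{equation}
Let $S_0$ be the set of nodes within distance two of a bead. It has $O(n^{1/3})$ elements, so Eq.~(\ref{eqsmall}) gives
\begin{equation}\label{eqwire}
m(S_0)=O(n^{-2/3}),\qquad\omega(S_0)=O(n^{-1/6}).
\end{equation}

\begin{lemma}\label{lemreal}
As $n\to\infty$, we have $\sum_{a:\,d_a=K}\omega(H_a)\to\bar q$ and $\omega(\partial)\to0$, uniformly in $\tau$.
\end{lemma}

\begin{proof}
Let $h_a$ equal $1$ on $H_a$ and $0$ on the other islands, and let it be harmonic at all nodes of beads. Then $0\le h_a\le1$. For any function $y$ on the nodes,
\begin{equation}\label{eqflux}
\cE(y,h_a)=\sum_{\text{wires at }H_a}(\text{effective conductance of the wire})\,(y_x-y_{x'}),
\end{equation}
where $x\in H_a$ and $x'\notin H_a$ are the ports of the wire.

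Define the rescaled average meeting times
\[
\zeta_{ab}=\zeta_{ba}=\frac{n^{-1/3}}{m(H_a)m(H_b)}\sum_{i\in H_a,\;j\in H_b}m_im_j\eta_{ij}.
\]
They are bounded, by Lemma~\ref{lemenergy} and Eq.~(\ref{eqsizes}). For $H=H_a$, the right side of Eq.~(\ref{eqosc}) is $O(n^{1/6}\log n)$. Since $\eta_{jj}=0$, this shows that $\zeta_{aa}=o(1)$. Moreover, for every $x\in H_a$,
\begin{equation}\label{eqavg}
n^{-1/3}\sum_jm_jh_b(j)\eta_{xj}=v_b\zeta_{ab}+o(1).
\end{equation}
Indeed, the terms with $j\in H_b$ give the right side by the same estimate. The other nonzero terms have $j\in S_0$. They contribute $O(n^{-1/3})$, by Eq.~(\ref{eqosc}) with $S=S_0$ and $H=\Gamma_n$.

Apply Eq.~(\ref{eqgreen}) to $F_{ij}=h_a(i)h_b(j)$. Using Eqs.~(\ref{eqflux}) and~(\ref{eqavg}) on the left and Eq.~(\ref{eqwire}) on the right, we obtain, for all $a$ and $b$,
\begin{equation}
v_b\sum_{a'}\kappa_{aa'}(\zeta_{ab}-\zeta_{a'b})+v_a\sum_{b'}\kappa_{bb'}(\zeta_{ab}-\zeta_{ab'})=v_av_b-\mathbf 1\{a=b\}\,\omega(H_a)+o(1).
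\end{equation}
Multiply by $u_{ab}$ and sum over all $a,b$. Because $\kappa$ is symmetric, we may exchange $\zeta$ and $u$ on the left side. The terms with $a\ne b$ then vanish by Eq.~(\ref{equ}), and the others contain the factor $\zeta_{aa}=o(1)$. Hence $\sum_au_{aa}\omega(H_a)=\bar q+o(1)$, which is the first claim.

If $k\ge3$, then $\partial\subseteq S_0$, and the second claim follows from Eq.~(\ref{eqwire}).

If $k=2$, every edge at a node of $\partial\setminus S_0$ is among the first three or last three edges of one of the inserted paths. Apply Lemma~\ref{lempath} of Appendix~\ref{apppath} to the subpath that starts with this edge and runs to the far end. It shows that $\eta$ on this edge is $O(1/\log L)$ times the sum of $\eta$ over the edges of the path. By Eq.~(\ref{eqomega}) and $\sum_i\omega_i=1$, the sum of $\eta$ over all edges of $\Gamma_n$ is $O(N)$. Using Eq.~(\ref{eqomega}) again, we get $\omega(\partial\setminus S_0)=O(1/N+1/\log L)\to0$.
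\end{proof}

\subsection{Proof of Theorem~\ref{thmmain}}
For $x\in[0,1]$ and $\tau\in\Rbar$, put
\[
\Phi(x,\tau)=\frac{(1-x)\gamma_k/R_k+x\gamma_K/R_K}{(1-x)\gamma_k+x\gamma_K},\qquad
g=\frac{\gamma_k(1/R_k-1/f)}{\gamma_k(1/R_k-1/f)+\gamma_K(1/f-1/R_K)}.
\]
The functions $\gamma_k$ and $\gamma_K$ are positive and continuous on $\Rbar$, and $R_k<R_K$. Thus $\Phi$ is uniformly continuous and at least $1/(K+1)$. The function $g$ is continuous, takes values in $[0,1]$, and satisfies $\Phi(g(\tau),\tau)=1/f(\tau)$.

By Lemma~\ref{lembern}, there is an archipelago with $|1/\Phi(\bar q(\tau),\tau)-f(\tau)|<\varepsilon/2$ on $\Rbar$ in which type $K$ has less than a fraction $\varepsilon/2$ of the total size. Consider its networks $\Gamma_n$. Every node outside $\partial\cup S_0$ lies in an island and has degree equal to the type of that island. Lemmas~\ref{lemmix} and~\ref{lemreal} and Eq.~(\ref{eqwire}) therefore give
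\[
\cB/\cC\to\Phi(\bar q(\tau),\tau)\qquad\text{uniformly in }\tau .
\]
For all large $n$, it follows that $\cB>0$ and $|r^\star-f|<\varepsilon$ for every $\tau$.

The fraction of nodes of degree $K$ converges to the share of type $K$ in the total size, so it is eventually below $\varepsilon$. If $k\ge3$, only the edges attaching wires to ports can be mixed. Hence $e_{\rm mix}\diam\Gamma_n=O(n^{1/3})=o(N)$. \qed

\section{Conclusion}\label{secconclu}
Under weak selection, inertia changes both the local balance of benefit and cost and the distribution of the place where two lineages meet. On a regular graph only the first effect is present. The threshold is then given by Eq.~(\ref{eqWS}), and it increases with inertia exactly when expression~(\ref{eqsign}) is positive.

With two degrees $2\le k<K$, the second effect can dominate. It can steer the threshold along any continuous curve between $R_k$ and $R_K$, even though all players have the same inertia and almost all have the same degree. Bounded degrees, a large population and a nearly constant degree sequence are therefore not enough to predict whether inertia helps or harms cooperation.

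The results have two limitations. First, the networks of Theorem~\ref{thmmain} are very large and specially designed, and we make no claim about typical networks or about a selection strength that stays fixed as they grow. Second, for unrestricted triangle-free networks we have proved that the band is sharp only for small $|\tau|$. Whether this holds for every $\tau$ is left open.

\appendix
\section{Meeting times along a path}\label{apppath}

\begin{lemma}\label{lempath}
In a network with degrees at most $K$, let $0,1,\dots,L$ be a path whose inner nodes have degree $2$. For every $\tau$ and every integer $1\le x\le L/8$,
\[
\eta_{x,x+1}\ge\frac{\eta_{01}}{8K^2(2x+1)}.
\]
Consequently, $\eta_{01}\le O(1/\log L)\sum_{x=0}^{L-1}\eta_{x,x+1}$ as $L\to\infty$, with a constant depending only on $K$.
\end{lemma}

\begin{proof}
For $2\le y\le L$, Eq.~(\ref{eqeta}) gives $(k_0/m_0+k_y/m_y)\eta_{0y}\ge\eta_{1y}/m_0$. Hence $\eta_{1y}\le(K+K^2)\eta_{0y}$. By the triangle inequality,
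\begin{equation}\label{eqharnack}
\eta_{01}\le\eta_{0y}+\eta_{1y}\le2K^2\eta_{0y},
\end{equation}
and this also holds for $y=1$.

Start walkers $X$ and $Y$ at $x$ and $x+1$. Stop when they meet, when $X=0$, or when $Y=L$. Until then they are independent symmetric walks with equal jump rates. So $Z=Y-X\ge0$ and $Y^2-X^2=Z(X+Y)$ are bounded martingales. At the stopping time, $\mathbb E[Z]=1$ and $\mathbb E[Z(X+Y)]=2x+1$. It follows that
\[
\mathbb E[Z^2]\le2x+1,\qquad \mathbb E[Z;\,Y=L]\le\frac{2x+1}L\le\frac12 .
\]
Thus $\mathbb E[Z;\,X=0<Y]\ge\frac12$. By the Cauchy--Schwarz inequality, the event $X=0<Y$ has probability at least $1/(4(2x+1))$. On this event, the expected remaining time until the walkers meet is at least $\eta_{01}/(2K^2)$, by Eq.~(\ref{eqharnack}). The strong Markov property gives the first claim, and summing over $x$ gives the second.
\end{proof}

\section{Proof of Theorem~\ref{thmconv}}\label{appconv}
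Suppose first that $e_{\rm mix}\diam\Gamma=o(N)$. Every node of $\partial$ is within distance one of an end of a mixed edge, so $m(\partial)=O(e_{\rm mix}/N)$. By Eq.~(\ref{eqsmall}), $\omega(\partial)\to0$ uniformly in $\tau$. The main term of Eq.~(\ref{eqmix}) lies between $1/R_K$ and $1/R_k$, which proves Eq.~(\ref{eqband}) for all $\tau$.

We now drop this assumption. Put $x_i=1/G_i\in[x_-,x_+]$, where $x_-=1/(K+1)$ and $x_+=1/(k+1)\le1/3$. In the absence of triangles,
\[
(M^2)_{ii}=x_i^2+x_i\sum_{j\sim i}x_j,\qquad (M^3)_{ii}=x_i^3+x_i\sum_{j\sim i}(2x_ix_j+x_j^2).
\]
At $\tau=0$, Eq.~(\ref{eqlocal}) therefore gives
\[
\frac{B_i}{C_i}=\frac1{k_i}\sum_{j\sim i}\Psi(x_i,x_j),\qquad \Psi(x,y)=x^2+\frac{(1-x)\,y\,(1+2x+y)}{1+x}.
\]
The function $\Psi$ is strictly increasing in $y$, and
\[
\Psi(x,y)-\Psi(y,y)=(x-y)\Big[x-y+\frac{2y(1-y)}{(1+x)(1+y)}\Big].
\]
For $x>0$ and $0<y\le1/3$, the bracket is at least $x-y+y/(1+x)>0$. Hence, on $[x_-,x_+]^2$,
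\[
\Psi(x_-,x_-)\le\Psi(x,x_-)\le\Psi(x,y)\le\Psi(x,x_+)\le\Psi(x_+,x_+).
\]
The outer values are $1/R_K(0)$ and $1/R_k(0)$. They are attained only at $(x_-,x_-)$ and $(x_+,x_+)$, respectively.

The difference $B_i-C_i/R_K$ is continuous in $\tau$ and otherwise depends only on the degrees in $\Omega_i$, for which there are finitely many patterns. If all these degrees equal $K$, it vanishes for every $\tau$. For any other pattern it is positive at $\tau=0$. There are thus $\sigma>0$ and $\tau_0>0$, depending only on $k$ and $K$, such that it is at least $\sigma$ for all these other patterns when $|\tau|\le\tau_0$. Decrease $\tau_0$ so that also $K^2|w-1|\le\sigma$ on this interval.

Each pair contributing to $\cX$ contains a node $i$ with $k_i\ne K$, and we assign the pair to such a node. By Eq.~(\ref{eqpair}) and $k_i\ge2$, its contribution is at least $-|w-1|\,\omega_i/m_i$. A node receives at most $K^2$ pairs, so
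\[
(\cB+2)-\frac{\cC+2}{R_K}=\sum_i\frac{\omega_i}{m_i}\Big(B_i-\frac{C_i}{R_K}\Big)+\cX\ge0 .
\]
The same argument applies to $C_i/R_k-B_i$, with each pair assigned to a node of degree different from $k$. After decreasing $\tau_0$ again, we have
\[
\frac1{R_K}\le\frac{\cB+2}{\cC+2}\le\frac1{R_k}\qquad(|\tau|\le\tau_0).
\]
Since $\cC+2\ge N/K$, Eq.~(\ref{eqband}) follows, with error $O(1/N)$. \qed

\end{document}
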